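# A Short Proof of Posterior Consistency for Dirichlet Location-scale Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tokdar (2006) proved that a Dirichlet location-scale mixture of normals, under tail conditions on its base measure, is weakly consistent at densities having finite entropy and a finite moment of small order. We give a proof of about one page. The Dirichlet process is split into two independent halves. One half approximates the true density, and the other keeps the mixture from being too small. The only estimate needed for the tails is the mean of the logarithm of a beta variable. The argument also yields, under fewer assumptions, the companion theorems for general mixture priors and for regression.

*AMS (2000) subject classification.* Primary 62G07, 62G08, 62G20.

*Keywords and phrases.* Posterior consistency, Dirichlet process, Kullback-Leibler support, heavy tails.

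## 1 Introduction

A probability measure $P$ on $\mathbb R\times\mathbb R^+$ determines the normal mixture

$$
(\phi*P)(x)=\int \frac1\sigma\,\phi\Big(\frac{x-\theta}{\sigma}\Big)\,dP(\theta,\sigma),
$$

where $\phi$ is the standard normal density. Letting $P$ be a Dirichlet process gives the prior on densities of Ferguson (1983) and Lo (1984). By a theorem of Schwartz (1965), the posterior is weakly consistent at a density $f_0$ if the prior charges every Kullback-Leibler neighborhood of $f_0$.

Ghosal et al. (1999) established this property for location mixtures and light tailed $f_0$. The main theorem of Tokdar (2006, Theorem 3.3) establishes it for location-scale mixtures when $f_0$ has only a moment of order $\eta\in(0,1)$, and so covers the Cauchy density. Wu and Ghosal (2008) developed a theory for general kernels, but with the normal kernel their location-scale theorem requires a moment of order above two. Bariletto and Walker (2026), reviewing the known conditions, still refer to Tokdar for small moments. We know of no other proof of his theorem.

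That proof treats the center and the tails of $f_0$ separately. In the tails, it applies the almost sure envelopes of Doss and Sellke (1982) to two nested families of sets, and makes them uniform by Egorov's theorem. In the center, it uses the approximation arguments of Ghosal et al. (1999). The resulting events must then be shown to occur together with positive probability.

None of these steps is needed here. We write the random density as $(1-V)f_1+Vf_2$, with $V,f_1,f_2$ independent. An expectation bound shows that the divergence of $f_2$ from $f_0$ is almost surely *finite*. It need not be small, because it serves only as the bound in a dominated convergence argument for $f_1$. Independence makes the requirements on $V$, $f_1$ and $f_2$ compatible.

The ingredients have precedents. Bounding a mixture below by the mass of a set on which the kernel is large is taken from Tokdar (2006), as are the cut-offs defining our set. The splitting identity is classical (see Sethuraman, 1994). Expected logarithms of beta variables are used in the same spirit for Pólya trees (Lavine, 1994). Mixing in a small multiple of a safe density to control a divergence is a familiar device, with recent instances in Nguyen (2026, Theorem 4.2) and arXiv:2612.38154 (Lemma A.10). Our contribution is to let an independent half of the Dirichlet process supply that safe density.

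Section 2 lists the standard facts used. The proof of the main theorem consists of Lemma 3.1, Lemma 3.2 and the calculation that ends Section 3. Theorem 3.2 and Section 4 are by-products.

## 2 Preliminaries

*Divergences.* Fix a density $f_0$ on $\mathbb R$. Write $u\vee v=\max(u,v)$ and $\log_+u=\log(u\vee1)$. For a density $f$ and a measurable function $g\ge0$, put

$$
K(f_0,f)=\int f_0\log\frac{f_0}{f},\qquad D(g)=\int f_0\log_+\frac{f_0}{g},
$$

the integrals being over $\{f_0>0\}$. Then $D$ is nonincreasing in $g$, and

$$
K(f_0,f)\le D(f),\qquad D(cg)\le D(g)+\log\frac1c\quad(0<c\le1). \tag{2.1}
$$

For a prior $\Pi$ on densities, $f_0\in KL(\Pi)$ means that $\Pi\{f:K(f_0,f)<\epsilon\}>0$ for all $\epsilon>0$. As usual, the condition $\int f_0\log f_0<\infty$ means that $f_0\log_+f_0$ is integrable.

*The Dirichlet process.* Let $\alpha>0$, and let $G_0$ be a probability measure on $\mathbb R\times\mathbb R^+$, where $\mathbb R^+=(0,\infty)$. We use three standard facts. The first is in Ghosal and van der Vaart (2017, Ch. 4), and the other two are verified in the appendix.

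**(F1)** If $G_0$ has full support, then $Dir(\alpha G_0)$ charges every nonempty weakly open set of probability measures.

**(F2)** If $P_1,P_2\sim Dir(\frac\alpha2G_0)$ and $V\sim Beta(\frac\alpha2,\frac\alpha2)$ are independent, then $(1-V)P_1+VP_2\sim Dir(\alpha G_0)$.

**(F3)** If $P\sim Dir(\alpha G_0)$ and $p=\alpha G_0(R)>0$, then

$$
E\log\frac1{P(R)}\le\frac1p+2\alpha,\qquad \operatorname{Var}\log P(R)\le\frac1{p^2}+2 .
$$

The variance bound is needed only for regression.

## 3 Density Estimation: Weak Consistency

Let the observations be independent with density $f_0$. The posterior is *weakly consistent* at $f_0$ if its mass on each weak neighborhood of $f_0$ tends to one almost surely.

**Theorem 3.1** (Schwartz, 1965). *If $f_0\in KL(\Pi)$, then the posterior is weakly consistent at $f_0$.*

Throughout this section, $\tilde\Pi$ is a prior for $P$ and $\Pi$ is the induced law of $\phi*P$.

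### 3.1. General mixture priors

Approximation is easy once the mixture is prevented from falling below a fixed function $g$ with $D(g)<\infty$. Write $f_0\times\delta_s$ for the law of $(\theta,s)$ when $\theta$ has density $f_0$.

**Lemma 3.1.** *If $D(g)<\infty$ and $\epsilon>0$, then*

$$
W(g,\epsilon)=\{Q: D((\phi*Q)\vee g)<\epsilon\}
$$

*is weakly open, and it contains $f_0\times\delta_s$ for some $s>0$.*

**Proof.** For every $Q$, the integrand of $D((\phi*Q)\vee g)$ lies between $0$ and the integrable function $f_0\log_+(f_0/g)$.

Let $Q_n\to Q$ weakly. The normal kernel is nonnegative and continuous in $(\theta,\sigma)$, so the portmanteau theorem gives $\liminf_n(\phi*Q_n)(x)\ge(\phi*Q)(x)$ for every $x$. By the reverse Fatou lemma,

$$
\limsup_n D((\phi*Q_n)\vee g)\le D((\phi*Q)\vee g).
$$

Since the weak topology is metrizable, $W(g,\epsilon)$ is open.

The function $h_s=\phi*(f_0\times\delta_s)$ is the convolution of $f_0$ with the $N(0,s^2)$ density. It tends to $f_0$ in $L_1$ as $s\to0$, hence almost everywhere along some sequence. Along that sequence, dominated convergence gives $D(h_s\vee g)\to D(f_0\vee g)=0$. □

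When $f_0$ has a second moment, one normal component can supply $g$. This gives Theorem 3.2 of Tokdar (2006) without its regularity conditions, and with a moment of order exactly two. The result is not used later.

**Theorem 3.2.** *Suppose the weak support of $\tilde\Pi$ contains all compactly supported probability measures. If $\int f_0\log f_0<\infty$ and $\int x^2f_0(x)\,dx<\infty$, then $f_0\in KL(\Pi)$.*

**Proof.** Compactly supported measures are weakly dense, so $\tilde\Pi$ charges every nonempty open set. Given $\epsilon>0$, define $v$ by $1-2v=e^{-\epsilon}$. Put $U=(-1,1)\times(1,2)$ and $g(x)=\frac v2\phi(|x|+1)$. Then $D(g)<\infty$, and $\phi*P\ge g$ whenever $P(U)>v$. Hence $K(f_0,\phi*P)<2\epsilon$ on the open set $W(g,2\epsilon)\cap\{P:P(U)>v\}$. By (2.1), this set contains $(1-2v)Q+2v\delta_z$ for any $Q\in W(g,\epsilon)$ and $z\in U$, so it is nonempty. □

### 3.2. Dirichlet mixture of normals

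Now let $\tilde\Pi=Dir(\alpha G_0)$, where $G_0$ has full support. Here half of the process supplies $g$.

**Lemma 3.2.** *If $D(\phi*P)<\infty$ almost surely when $P\sim Dir(\frac\alpha2G_0)$, then $f_0\in KL(\Pi)$.*

**Proof.** Take $V,P_1,P_2$ as in (F2), and put $f_j=\phi*P_j$ for $j=1,2$ and $g=Vf_2$. The density $f=(1-V)f_1+g$ has law $\Pi$ and satisfies $f\ge(1-V)(f_1\vee g)$. By (2.1),

$$
K(f_0,f)\le\log\frac1{1-V}+D(f_1\vee g). \tag{3.1}
$$

Fix $\epsilon>0$. The first term on the right is below $\epsilon$ with positive probability. For almost every value of $(V,P_2)$ we have $D(g)<\infty$, by the hypothesis and (2.1). Given such a value, $P_1$ still has law $Dir(\frac\alpha2G_0)$. By Lemma 3.1 and (F1), the second term is therefore below $\epsilon$ with positive conditional probability. Fubini's theorem gives $\Pr\{K(f_0,f)<2\epsilon\}>0$. □

We come to the main theorem. The two signs in assumptions 3 and 4 correspond to the unprimed and primed conditions of the original statement.

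**Theorem 3.3** (Tokdar, 2006). *Let the density $f_0$ satisfy*

1. $\int f_0\log f_0<\infty$,
2. $\int|x|^\eta f_0(x)\,dx<\infty$ *for some* $\eta\in(0,1)$.

*Suppose there are $\sigma_0,b_1,b_2>0$, $0<\beta<\eta$ and $\gamma>\beta$ such that, for all large $t$ and each choice of sign,*

3. $\max\big\{G_0(\pm\theta\ge t-\sigma_0t^{\eta/2},\ \sigma\ge\sigma_0),\ G_0(\pm\theta\ge0,\ \sigma>t^{1-\eta/2})\big\}\ge b_1t^{-\beta}$,
4. $G_0(\pm\theta<t,\ \sigma<e^{t^\eta-1/2})>1-b_2t^{-\gamma}$.

*Then $f_0\in KL(\Pi)$, and so the posterior is weakly consistent at $f_0$.*

**Remark 3.1.** Full support of $G_0$ is the Dirichlet case of the support assumption made in Section 3.1 of Tokdar (2006). It is not repeated in his Theorem 3.3, but the theorem fails without a support assumption. For example, let $\theta=0$ and $G_0(\sigma>s)=s^{-\beta/(1-\eta/2)}$ for $s\ge1$. Assumptions 3 and 4 hold, yet $f\le(2\pi)^{-1/2}$ almost surely. Thus $K(f_0,f)\ge\frac12\log 2\pi$ when $f_0$ is uniform on $[0,1]$.

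**Remark 3.2.** Assumptions 3 and 4 will be used only to show that the rectangles

$$
R_t=\{(\theta,\sigma):|\theta|<t,\ \ t^{1-\eta/2}<\sigma<e^{t^\eta}\}
$$

satisfy, for some $c>0$ and $t_0\ge1$,

$$
G_0(R_t)\ge c\,t^{-\eta}\qquad(t\ge t_0). \tag{3.2}
$$

The theorem therefore holds with (3.2) in their place, and then for any $\eta>0$.

For instance, let $\theta\mid\sigma\sim N(0,\xi\sigma^2)$ and $\sigma^{-2}\sim Gamma(r,\lambda)$, with any shape $r>0$. Take $\eta=2r/(1+r)$ and $s=t^{1-\eta/2}$. For large $t$, the set $R_t$ contains $\{|\theta|<\sigma,\ s<\sigma<2s\}$, whose mass is of order $s^{-2r}=t^{-\eta}$. So assumption 1 and a moment of order $2r/(1+r)$ suffice. This covers the Cauchy density whenever $r<1$.

**Proof of Theorem 3.3.** We first check (3.2). For large $t$, assumption 4 at $t/2$ gives

$$
G_0(\theta\ge t-\sigma_0t^{\eta/2})\le G_0(\theta\ge t/2)<b_2(t/2)^{-\gamma}<b_1t^{-\beta}.
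$$

Assumption 3 must therefore hold through its second entry, so $G_0(\sigma>t^{1-\eta/2})\ge b_1t^{-\beta}$. Using assumption 4 with both signs, and then $\beta<\min(\gamma,\eta)$, we get for large $t$

$$
G_0(R_t)\ge b_1t^{-\beta}-2b_2t^{-\gamma}\ge t^{-\eta}.
$$

Next, let $t\ge1$, $|x|\le t$ and $(\theta,\sigma)\in R_t$. Then $(x-\theta)^2/(2\sigma^2)\le2t^\eta$, and both $\sigma$ and $(2\pi)^{1/2}$ are at most $e^{t^\eta}$. Hence, for every $P$,

$$
(\phi*P)(x)\ge e^{-4t^\eta}P(R_t)\qquad(t\ge1,\ |x|\le t). \tag{3.3}
$$

Finally, let $P\sim Dir(\frac\alpha2G_0)$ and take $t=t_0+|x|$. By (3.3), (F3) and (3.2),

$$
E\log_+\frac{f_0(x)}{(\phi*P)(x)}\le\log_+f_0(x)+4t^\eta+E\log\frac1{P(R_t)}
\le\log_+f_0(x)+\Big(4+\frac2{\alpha c}\Big)(t_0+|x|)^\eta+\alpha .
$$

The right side is $f_0$-integrable by assumptions 1 and 2. Tonelli's theorem gives $E\,D(\phi*P)<\infty$, and Lemma 3.2 completes the proof. □

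## 4 Posterior Consistency: Regression

Suppose $Y_i=\mu_0+\nu_0x_i+e_i$, where the errors are independent with a symmetric density $f_0$. The covariates are nonrandom and bounded. We assume that for some $\epsilon_0>0$ and each sign,

$$
\liminf_{n\to\infty}\frac1n\#\{i\le n:\pm x_i>\epsilon_0\}>0 .
$$

Let $T_sP$ be the law of $(s\pm\theta,\sigma)$, where $(\theta,\sigma)\sim P$ and the sign is fair and independent. The prior takes the error density to be $\phi*T_0P$, where $P\sim Dir(\alpha G_0)$ and $G_0$ has full support. Independently, it draws $(\mu,\nu)$ from a distribution whose support contains $(\mu_0,\nu_0)$.

Put $s_i=\mu-\mu_0+(\nu-\nu_0)x_i$. We use a theorem of Amewou-Atisso et al. (2003), in the form quoted in Tokdar (2006, Theorem 5.1). It states that the posterior is weakly consistent at $(f_0,\mu_0,\nu_0)$ if, for every $\epsilon>0$, the prior charges the event

$$
K(f_0,\phi*T_{s_i}P)<2\epsilon\ \text{ for all }i,\qquad
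\sum_{i\ge1}\frac1{i^2}\int f_0\Big(\log_+\frac{f_0}{\phi*T_{s_i}P}\Big)^2<\infty. \tag{4.1}
$$

The next result is Theorem 5.2 of Tokdar (2006), without its assumption that $\int\sigma^{-1}dP<\infty$ almost surely.

**Theorem 4.1.** *Suppose $G_0$ satisfies assumptions 3 and 4 of Theorem 3.3, or merely (3.2). If $\int f_0(\log_+f_0)^2<\infty$ and $\int|x|^{2\eta}f_0(x)\,dx<\infty$, then the posterior is weakly consistent at $(f_0,\mu_0,\nu_0)$.*

**Proof.** Write $P=(1-V)P_1+VP_2$ as in (F2), and put

$$
g(x)=Ve^{-4t^\eta}P_2(R_t),\qquad t=t_0+|x|.
$$

The set $R_t$ is symmetric in $\theta$, and $|x-s|\le t$ for $|s|\le1$. Applying (3.3) to $T_0P_2$ at the point $x-s$ gives

$$
\phi*T_sP\ge(1-V)\,\phi*T_sP_1+g\qquad(|s|\le1). \tag{4.2}
$$

By (F3) and (3.2), $E\{\log P_2(R_t)\}^2$ is at most a constant times $t^{2\eta}$. Tonelli's theorem then shows that $\int f_0\{\log_+(f_0/g)\}^2<\infty$ almost surely. In particular $D(g)<\infty$, and by (4.2) the series in (4.1) converges whenever $\sup_i|s_i|\le1$.

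Condition on such a value of $(V,P_2)$ with $V<1-e^{-\epsilon}$. These values have positive probability. By Lemma 3.1, the open set $W(g,\epsilon)$ contains some $Q=f_0\times\delta_\sigma$, and $T_0Q=Q$ because $f_0$ is symmetric. The map $(s,P_1)\mapsto T_sP_1$ is weakly continuous. So there are a neighborhood $U$ of $Q$ and a $\rho\in(0,1)$ such that $T_sP_1\in W(g,\epsilon)$ whenever $P_1\in U$ and $|s|<\rho$.

The event $\{P_1\in U,\ \sup_i|s_i|<\rho\}$ has positive conditional probability, by (F1), independence and the boundedness of the covariates. On this event, (4.2) gives $K(f_0,\phi*T_{s_i}P)<2\epsilon$ for all $i$, exactly as in (3.1). By Fubini's theorem, the prior charges (4.1). □

## Appendix: Proofs of the Standard Facts

**Proof of (F2).** Let $A_1,\dots,A_k$ be a measurable partition. Take independent unit-scale gamma variables $Z_{ij}$, for $i=1,2$ and $j\le k$, with shapes $\frac\alpha2G_0(A_j)$, and put $Z_i=\sum_jZ_{ij}$. The vector $(Z_{ij}/Z_i)_j$ has the law of $(P_i(A_j))_j$ and is independent of $Z_i$. We may therefore take $V=Z_2/(Z_1+Z_2)$. Then

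$$
(1-V)\frac{Z_{1j}}{Z_1}+V\frac{Z_{2j}}{Z_2}=\frac{Z_{1j}+Z_{2j}}{Z_1+Z_2},\qquad j\le k,
$$

which is a Dirichlet vector with parameters $\alpha G_0(A_j)$. □

**Proof of (F3).** The case $p=\alpha$ is trivial. Otherwise $B=P(R)$ is $Beta(p,\alpha-p)$, so $EB^z=\Gamma(p+z)\Gamma(\alpha)/\{\Gamma(p)\Gamma(\alpha+z)\}$. Differentiate the logarithm of this identity at $z=0$, and use the series for $\psi=\Gamma'/\Gamma$. This gives

$$
E\log\frac1B=\psi(\alpha)-\psi(p)=\sum_{k\ge0}\Big(\frac1{k+p}-\frac1{k+\alpha}\Big)\le\frac1p+\sum_{k\ge1}\frac\alpha{k^2}\le\frac1p+2\alpha .
$$

A second differentiation gives

$$
\operatorname{Var}\log B=\psi'(p)-\psi'(\alpha)\le\sum_{k\ge0}\frac1{(k+p)^2}\le\frac1{p^2}+2. \qquad\square
$$

## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

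Bariletto, N. and Walker, S.G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* **10**, 1302–1305.

Ferguson, T.S. (1983). Bayesian density estimation by mixtures of normal distributions. In *Recent Advances in Statistics* (Rizvi, M., Rustagi, J. and Siegmund, D., eds.), 287–302.

Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143–158.

Ghosal, S. and van der Vaart, A.W. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Lavine, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22**, 1161–1176.

*Learning Gaussian mixture models using PSD density fitting* (2026). Preprint, arXiv:2612.38154.

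Lo, A.Y. (1984). On a class of Bayesian nonparametric estimates I: Density estimates. *Ann. Statist.* **12**, 351–357.

Nguyen, H.D. (2026). Characterisations of Kullback-Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4**, 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

Tokdar, S.T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68**, 90–110.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Statist.* **2**, 298–331.
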